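# A fourth-power step size criterion for the hybrid extragradient method for monotone mappings and countable families of nonexpansive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nadezhkina and Takahashi proved that their hybrid extragradient method converges strongly to a common solution of a monotone $k$-Lipschitz variational inequality and countably many nonexpansive fixed point problems, provided that such a solution exists and the step sizes $\lambda_n$ stay in a compact subinterval of $(0,1/k)$. We show that it is enough to have $\lambda_n\in(0,1/k)$ and $\sum\lambda_n^4(1-k\lambda_n)^2=\infty$. For an arbitrary positive sequence with $\sup\lambda_n<1/k$, we prove that the method converges for all admissible data if and only if $\sum\lambda_n^4=\infty$. The first condition is also necessary, in the same sense, for all monotone sequences in $(0,1/k)$. We give three applications.

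*2020 Mathematics Subject Classification.* 47H09, 47J20, 47J25.

*Key words and phrases.* Extragradient method, hybrid method, step sizes, strong convergence, variational inequalities, W-mappings.

## 1 Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the metric projection onto $C$. A mapping $A:C\to H$ is *monotone* if $\langle Au-Av,u-v\rangle\ge0$ for $u,v\in C$. It is *inverse-strongly-monotone* if this inner product is at least a fixed positive multiple of $\|Au-Av\|^2$. We put
$$VI(C,A)=\{u\in C:\langle Au,v-u\rangle\ge0\ \text{ for all }v\in C\}.$$
A mapping $T:C\to C$ is *nonexpansive* if it is 1-Lipschitz, and $F(T)$ stands for its fixed point set.

Given nonexpansive mappings $T_1,T_2,\dots$ and numbers $\alpha_i\in(0,1)$, the *W-mappings* of Takahashi [16] are defined by
$$U_{n,n+1}=I,\qquad U_{n,i}=\alpha_iT_iU_{n,i+1}+(1-\alpha_i)I\quad(i=n,\dots,1),\qquad W_n=U_{n,1}.$$
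Fix $k>0$. We call the data $H,C,A,\{T_i\},\{\alpha_i\},x$ *admissible* if $A$ is monotone and $k$-Lipschitz, the $T_i$ are nonexpansive self-mappings of $C$, $0<\alpha_i\le d$ for some $d<1$, $x\in C$, and
$$\Omega:=\bigcap_{i=1}^\infty F(T_i)\cap VI(C,A)\ne\emptyset .$$

Nadezhkina and Takahashi [10] combined the extragradient method of Korpelevich [8] with the hybrid method [6, 1, 11] in the process
$$
\begin{cases}
x_1=x,\\
y_n=P_C(x_n-\lambda_nAx_n),\\
z_n=W_nP_C(x_n-\lambda_nAy_n),\\
C_n=\{z\in C:\|z_n-z\|\le\|x_n-z\|\},\\
Q_n=\{z\in C:\langle x_n-z,x-x_n\rangle\ge0\},\\
x_{n+1}=P_{C_n\cap Q_n}x .
\end{cases}\tag{1.1}
$$
Their Theorem 3.1 gives strong convergence to $P_\Omega x$ for admissible data with $\inf\alpha_i>0$, under the condition $0<a\le\lambda_n\le b<1/k$.

Later work has simplified the iteration or enlarged the class of problems. Censor, Gibali and Reich [4] and Malitsky and Semenov [9] reduced the number of projections onto $C$. Yu, Yao and Liou [18] treated pseudomonotone mappings together with an infinite family. Bello Cruz and Iusem [3] replaced Lipschitz continuity by uniform continuity and a line search. Díaz Millán [5] used a Minty oracle, and Uba [17] used resolvents with parameters bounded away from zero. For the Mann iteration, the appropriate condition on the parameters is the divergence of a series [13]. We know of no published result that determines which prescribed step sizes can be used in (1.1).

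In this paper we prove that (1.1), without any modification, converges strongly for admissible data whenever $\{\lambda_n\}\subset(0,1/k)$ and
$$\sum_{n=1}^\infty\lambda_n^4(1-k\lambda_n)^2=\infty. \tag{1.2}$$
This part is short and refines the estimates of [10]. The main work is the converse. For *every* positive sequence with $\sum\lambda_n^4<\infty$, however irregular, we construct admissible data for which the iterates stay away from $\Omega$. Hence, when $\sup\lambda_n<1/k$, convergence for all admissible data is equivalent to $\sum\lambda_n^4=\infty$. A second construction shows that (1.2) is necessary for all monotone sequences. We do not claim necessity for non-monotone sequences with $\sup\lambda_n=1/k$, or for every fixed choice of $\{\alpha_i\}$.

The first construction uses two known devices. One is to prescribe a trajectory and extend the operator afterwards, as in operator interpolation [14]. The other is to use a new coordinate at each step, as in complexity lower bounds [12]. The last section treats inverse-strongly-monotone mappings, systems of variational inequalities and pseudocontractive mappings.

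## 2 Preliminaries

For $v\in H$ and $u\in C$ we have
$$\langle v-P_Cv,u-P_Cv\rangle\le0,\qquad \|P_Cv-u\|^2\le\|v-u\|^2-\|v-P_Cv\|^2. \tag{2.1}$$
We use three classical results; see [2] for the first two.

* *Minty's lemma.* If $A:C\to H$ is monotone and continuous, then $u\in C$ belongs to $VI(C,A)$ if and only if $\langle Av,v-u\rangle\ge0$ for all $v\in C$.
* *Demiclosedness.* If $T:C\to C$ is nonexpansive, $u_n\rightharpoonup u$ and $u_n-Tu_n\to0$, then $u\in F(T)$.
* *Kirszbraun's theorem* [7]. A nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$.

We also need the explicit form of the last line of (1.1) when $C=H$ and $x=0$. Suppose that $x_n\ne0$ and $g_n:=x_n-z_n\neq0$. Then
$$C_n=\{z:\langle g_n,x_n-z\rangle\ge\tfrac12\|g_n\|^2\},\qquad Q_n=\{z:\langle x_n,z-x_n\rangle\ge0\}.$$
By the multiplier rule, $x_{n+1}$ is characterized among the points of $C_n\cap Q_n$ by
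$$x_{n+1}=a_nx_n-\mu_ng_n,\qquad a_n,\mu_n\ge0, \tag{2.2}$$
where each multiplier vanishes unless its constraint is active. As $x_n\notin C_n$, we have $\mu_n>0$, and therefore
$$\tfrac12\mu_n\|g_n\|^2=\langle x_{n+1},x_{n+1}-x_n\rangle\ge\|x_{n+1}-x_n\|^2\ge\tfrac14\|g_n\|^2 .$$
Thus $\mu_n\ge1/2$. Let $g_n^\perp$ be the component of $g_n$ orthogonal to $x_n$. If $a_n>0$, both constraints are active, so
$$\mu_n=\frac{\|g_n\|^2}{2\|g_n^\perp\|^2},\qquad a_n=1+\mu_n\frac{\langle g_n,x_n\rangle}{\|x_n\|^2},\qquad x_{n+1}=x_n-\mu_ng_n^\perp, \tag{2.3}$$
$$\|x_{n+1}\|^2-\|x_n\|^2=\|x_{n+1}-x_n\|^2=\tfrac12\mu_n\|g_n\|^2. \tag{2.4}$$
Conversely, if $g_n^\perp\ne0$ and (2.3) gives $a_n\ge0$, then the point defined by (2.3) is $P_{C_n\cap Q_n}0$ and satisfies (2.2) and (2.4).

## 3 Strong Convergence Theorem

We begin with two known lemmas. The first assertion of Lemma 3.1 is due to Shimoji and Takahashi [15]. Lemma 3.2 collects standard properties of the hybrid method; compare [1, 11].

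**Lemma 3.1.** *For admissible data, $Uv=\lim_nW_nv$ exists for each $v\in C$, and $U$ is nonexpansive with $F(U)=\bigcap_iF(T_i)$. The convergence is uniform on bounded sets.*

The last assertion holds because, for $u\in\Omega$,
$$\|W_{n+1}v-W_nv\|\le\alpha_1\cdots\alpha_{n+1}\|T_{n+1}v-v\|\le2d^{n+1}\|v-u\|.$$

**Lemma 3.2.** *Consider (1.1) for admissible data, and put $p=P_\Omega x$. Suppose that $\Omega\subset C_n$ whenever $x_n$ is defined. Then all $x_n$ are defined, $\Omega\subset Q_n$, the sequence $\{\|x_n-x\|\}$ is nondecreasing, and*
$$\|x_n-p\|^2\le\|x-p\|^2-\|x_n-x\|^2,\qquad\sum_n\|x_n-z_n\|^2\le4\|x-p\|^2. \tag{3.1}$$
*If at least one weak cluster point of $\{x_n\}$ lies in $\Omega$, then $x_n\to p$.*

*Proof.* We have $Q_1=C$. If $\Omega\subset C_n\cap Q_n$, then $x_{n+1}$ exists and $\Omega\subset Q_{n+1}$ by (2.1). Since $x_n=P_{Q_n}x$ and $p,x_{n+1}\in Q_n$, (2.1) gives the first inequality of (3.1) and
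$$\|x_{n+1}-x_n\|^2\le\|x_{n+1}-x\|^2-\|x_n-x\|^2.$$
Moreover, $x_{n+1}\in C_n$ implies $\|x_n-z_n\|\le2\|x_{n+1}-x_n\|$. Summation gives the second inequality. If $u\in\Omega$ is a weak cluster point, then $\lim\|x_n-x\|\ge\|u-x\|\ge\|p-x\|$, and (3.1) gives $x_n\to p$. □

**Theorem 3.1.** *Let $\{\lambda_n\}\subset(0,1/k)$ satisfy (1.2). Then, for all admissible data, the sequences $\{x_n\}$, $\{y_n\}$ and $\{z_n\}$ in (1.1) converge strongly to $P_\Omega x$.*

*Proof.* Put $t_n=P_C(x_n-\lambda_nAy_n)$ and let $u\in\Omega$. By (2.1),
$$
\begin{aligned}
\|t_n-u\|^2\le{}&\|x_n-u\|^2-\|x_n-y_n\|^2-\|y_n-t_n\|^2\\
&+2\langle x_n-\lambda_nAy_n-y_n,t_n-y_n\rangle-2\lambda_n\langle Ay_n,y_n-u\rangle .
\end{aligned}
$$
By the definition of $y_n$, the fourth term on the right is at most
$$2k\lambda_n\|x_n-y_n\|\|t_n-y_n\|\le k\lambda_n\|x_n-y_n\|^2+\|t_n-y_n\|^2.$$
Further, $W_n=(1-\alpha_1)I+\alpha_1T_1U_{n,2}$, where $T_1U_{n,2}$ is nonexpansive and fixes $u$. Hence $\|z_n-u\|^2\le\|t_n-u\|^2-(1-\alpha_1)\|t_n-z_n\|^2$. Together these estimates give
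$$
\begin{aligned}
(1-k\lambda_n)\|x_n-y_n\|^2&+2\lambda_n\langle Ay_n,y_n-u\rangle+(1-\alpha_1)\|t_n-z_n\|^2\\
&\le\|x_n-u\|^2-\|z_n-u\|^2.
\end{aligned}\tag{3.2}
$$
All three terms on the left are nonnegative. So $\Omega\subset C_n$, and Lemma 3.2 applies.

Take $u=p=P_\Omega x$ and denote the left side of (3.2) by $L_n$. Since $\|z_n-p\|\le\|x_n-p\|\le\|x-p\|$, we have $L_n\le2\|x-p\|\|x_n-z_n\|$. Therefore
$$\sum_nL_n^2\le16\|x-p\|^4. \tag{3.3}$$
In particular $t_n-W_nt_n\to0$. Also $x_n-z_n\to0$, so $x_n-t_n\to0$, and Lemma 3.1 gives $x_n-Ux_n\to0$. Thus every weak cluster point of $\{x_n\}$ lies in $\bigcap_iF(T_i)$.

It also follows from (3.3) that
$$\sum_n\lambda_n^4(1-k\lambda_n)^2\left(\frac{\|x_n-y_n\|}{\lambda_n}\right)^4<\infty .$$
By (1.2), there is a subsequence along which $\|x_n-y_n\|/\lambda_n\to0$ and $x_n\rightharpoonup\bar u$ for some $\bar u\in C$. Along it, $y_n\rightharpoonup\bar u$ and, for each $v\in C$,
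$$\langle Av,v-y_n\rangle\ge\langle Ay_n,v-y_n\rangle\ge\Big\langle Ay_n-Ax_n+\frac{x_n-y_n}{\lambda_n},\,v-y_n\Big\rangle\to0 .$$
Minty's lemma gives $\bar u\in VI(C,A)$. Hence $\bar u\in\Omega$, and $x_n\to p$ by Lemma 3.2. Finally, $\|z_n-p\|\le\|x_n-p\|$, and $\|y_n-p\|\le2\|x_n-p\|$ because $p=P_C(p-\lambda_nAp)$. □

We turn to the converse.

**Theorem 3.2.** *Let $k>0$, and let $\{\lambda_n\}$ be any positive sequence with $\sum\lambda_n^4<\infty$. There are admissible data with $C=H=\ell^2$, $x=0$, $A$ affine, $T_i=I$ for $i\ge3$ and $\alpha_i=\sqrt{2/3}$ for all $i$, such that $\operatorname{dist}(0,\Omega)=1$ and the iterates of (1.1) satisfy $\|x_n\|\le1/2$ for all $n$.*

In the construction, $\|g_n\|$ has order $\lambda_n^2$. By (2.4), we must keep $\mu_n$ bounded, that is, prevent $g_n$ from becoming parallel to $x_n$. To each dyadic range of step sizes we attach a drift in its own direction, which does this until the iterate approaches alignment with it. A second term, in a new coordinate at every step, then takes over. Nonexpansiveness forces the second term to start small, and (3.8) below shows that it grows in time.

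*Proof.* **Step 1: the trajectory.** Write $H=E\oplus\mathbb R$, where $E$ has an orthonormal basis consisting of vectors $p$, $f_j$ and $e_{n,j}$ $(n,j\ge1)$. We identify $E$ with $E\oplus\{0\}$. The iterates will lie in $E$, and we decompose them as
$$x_n=\xi_np+s_n+w_n,\qquad s_n=\sum_js_{n,j}f_j,\qquad w_n=\sum_jw_{n,j},$$
with $w_{n,j}$ in the closed span of $\{e_{i,j}:i\ge1\}$. For $0<\varepsilon\le k$, define
$$A(v,h)=\varepsilon\big(-hp,\ \langle v,p\rangle-1\big).$$
This mapping is monotone and $k$-Lipschitz. Its zeros are the points $(v,0)$ with $\langle v,p\rangle=1$. Put $\sigma_n=\varepsilon\lambda_n$ and $r_n=1-\xi_n$. The extragradient step from $x_n\in E$ leads to
$$t_n=x_n-\lambda_nAy_n=(v_n,h_n),\qquad v_n=x_n+\sigma_n^2r_np,\qquad h_n=\sigma_nr_n .$$

Fix the absolute constants
$$\alpha=\sqrt{2/3},\qquad\kappa=10^{-3},\qquad\kappa_1=\frac\kappa{160}\Big(\frac\kappa{56}\Big)^{16},\qquad M=\frac{72}{\kappa_1^2}.$$
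In this proof, constants in $O(\cdot)$ are absolute, and $o(\cdot)$ refers to $\sigma:=\sup_n\sigma_n\to0$, uniformly in all indices. We choose $\varepsilon$ so small that the finitely many estimates of this kind below hold, and that
$$\sigma_1/5\ge\sigma^{5/4},\qquad\sigma_1^2+18M\sum_n\sigma_n^4\le1/4. \tag{3.4}$$

For $j\ge1$ let
$$\ell_j=2^{-j},\qquad c_j=\ell_j^{1/4},\qquad\omega_j=\kappa\ell_j^{15/8},$$
so that $\sqrt{c_j}\,\omega_j=\kappa\ell_j^2$. Define
$$\psi_j(h)=\max\{0,\,1-|j+\log_2h|\},\qquad\varphi(h)=\sum_j\psi_j(h)^2f_j,$$
with $\psi_j(0)=0$. For $0<h\le1/2$ we have $\sum_j\psi_j(h)=1$. At most two terms of this sum are nonzero, and their indices satisfy $\ell_j/2<h<2\ell_j$. Each $\psi_j$ is $(3/\ell_j)$-Lipschitz, $\|\varphi\|\le1$, and $h\mapsto h^2\varphi(h)$ is $5\eta$-Lipschitz on $[0,\eta]$ for $\eta\le1/2$.

Start with $x_1=0$ and $x_2=\xi_2p$, where
$$\xi_2=\tfrac12\big((1-\alpha)\sigma_1^2+\tfrac12\alpha\sigma_1\big)\in[\sigma_1/5,\sigma_1].$$
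Given $x_n$ with $n\ge2$, write $\psi_{n,j}=\psi_j(h_n)$ and put
$$
\begin{aligned}
\nu_{n,j}&=\psi_{n,j}\Big(\tfrac1{20}\sqrt{c_j}\,\min\{\|w_{n,j}\|,\omega_j\}+\ell_j^6\Big),\\
F_{n,j}&=c_j\psi_{n,j}^2w_{n,j}-\nu_{n,j}e_{n,j},\\
B_n^0&=\kappa h_n^2\big(v_n-p-\varphi(h_n)\big),\qquad B_n=B_n^0+\sum_jF_{n,j},\\
z_n&=v_n-B_n,\qquad g_n=x_n-z_n .
\end{aligned}\tag{3.5}
$$
Define $\mu_n$, $a_n$ and $x_{n+1}$ by (2.3). With
$$\tau_n=-\langle g_n,p\rangle=\sigma_n^2r_n+\kappa h_n^2(1-\sigma_n^2)r_n,$$
$$\rho_n=a_n-\mu_n\kappa h_n^2,\qquad\rho_{n,j}=\rho_n-\mu_nc_j\psi_{n,j}^2,$$
the recursion reads
$$
\begin{aligned}
\xi_{n+1}&=a_n\xi_n+\mu_n\tau_n,\\
s_{n+1}&=\rho_ns_n+\mu_n\kappa h_n^2\varphi(h_n),\\
w_{n+1,j}&=\rho_{n,j}w_{n,j}+\mu_n\nu_{n,j}e_{n,j}.
\end{aligned}\tag{3.6}
$$
In particular, $w_{n,j}$ involves only the vectors $e_{i,j}$ with $i<n$, and it vanishes if $\ell_j\ge2\sigma$.

**Step 2: bounds along the trajectory.** We show by induction that the recursion is well defined and that, for $n\ge2$ and all $j$,
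$$\sigma^{5/4}\le\|x_n\|\le\tfrac12,\qquad\|s_n\|\le\kappa\xi_n,\qquad s_{n,j}\ge0, \tag{3.7}$$
$$\omega_j\Big(\frac{s_{n,j}}{\|x_n\|}\Big)^{16}\le\|w_{n,j}\|\le\sqrt M\,\omega_j . \tag{3.8}$$
These statements hold for $n=2$. Assume that they hold up to $n$. Then $\|w_n\|=O(\sigma^{15/8})=o(\|x_n\|)$, whence
$$\xi_n\ge\tfrac12\|x_n\|,\qquad\|s_n+w_n\|\le2\kappa\xi_n,\qquad\tfrac12\le r_n\le1,\qquad h_n^2\le\tau_n\le3h_n^2.$$
At most two of the $F_{n,j}$ are nonzero, and each has norm at most $\kappa h_n^2/5+o(h_n^2)$. Therefore
$$\|g_n+\tau_np\|\le3\kappa\tau_n,\qquad\tau_n\le\|g_n\|\le2\tau_n,\qquad\langle g_n,x_n\rangle<0.$$
The vector $q_n=g_n+(\tau_n/\xi_n)x_n$ is orthogonal to $p$ and has norm at most $5\kappa\tau_n$. Its component orthogonal to $x_n$ is $g_n^\perp$. Since $|\langle q_n,x_n\rangle|\le2\kappa\|q_n\|\|x_n\|$, we obtain
$$\tfrac12\|q_n\|\le\|g_n^\perp\|\le\|q_n\| .$$

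To bound $\|q_n\|$ from below, choose $j$ with $\psi_{n,j}\ge1/2$. If $s_{n,j}/\|x_n\|\le\kappa/56$, then
$$\langle q_n,f_j\rangle=\Big(\kappa h_n^2+\frac{\tau_n}{\xi_n}\Big)s_{n,j}-\kappa h_n^2\psi_{n,j}^2\le7h_n^2\frac{s_{n,j}}{\|x_n\|}-\frac{\kappa h_n^2}4\le-\frac{\kappa h_n^2}8 .$$
Otherwise, (3.8) gives $|\langle q_n,e_{n,j}\rangle|=\nu_{n,j}\ge\kappa_1h_n^2$. In both cases $\|q_n\|\ge\kappa_1h_n^2$. Thus $g_n^\perp\neq0$ and
$$20000=\frac1{50\kappa^2}\le\mu_n\le M. \tag{3.9}$$
Moreover, $0<1-a_n\le M\|g_n\|/\|x_n\|=O(h_n^{3/4})$, so
$$0<\rho_{n,j}\le\rho_n\le a_n<1. \tag{3.10}$$
By (2.4), $0\le\|x_{n+1}\|^2-\|x_n\|^2\le18M\sigma_n^4$. Together with (3.4), this gives the first part of (3.7) for $n+1$. The other two parts follow from (3.6), (3.10) and $h_n^2\le\tau_n$.

To prove (3.8) for $n+1$, fix $j$ and omit the indices from $\psi_{n,j},c_j,\ell_j,\omega_j,\mu_n,\rho_n$. If $\psi=0$, then $s_{n,j}$ and $w_{n,j}$ are both multiplied by $\rho\in(0,1)$, and (3.8) persists. So let $\psi>0$, which implies $\ell<2\sigma$. Then $\nu_{n,j}\le\psi\sqrt c\,\omega$, and
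$$\|w_{n+1,j}\|^2\le(1-\mu c\psi^2)M\omega^2+\mu^2c\psi^2\omega^2\le M\omega^2 .$$
For the lower bound, put $\theta=s_{n,j}/\|x_n\|$ and $Y=\omega\theta^{16}$. Then $Y\le\min\{\|w_{n,j}\|,\omega\}$, and (3.6) and (3.9) give
$$
\begin{aligned}
\|w_{n+1,j}\|^2&\ge(\rho^2-2\mu c\psi^2)Y^2+\mu^2\psi^2\Big(\frac{cY^2}{400}+\ell^{12}\Big)\\
&\ge\rho^2Y^2+\psi^2(cY^2+\ell^{12}).
\end{aligned}\tag{3.11}
$$
On the other hand, $s_{n+1,j}/\|x_{n+1}\|\le\rho\theta+\zeta$, where $\zeta=\mu\kappa h_n^2\psi^2/\|x_n\|=O(\psi^2\ell^{3/4})$. Hence
$$\omega^2\Big(\frac{s_{n+1,j}}{\|x_{n+1}\|}\Big)^{32}\le\rho^2Y^2+32\,\omega^2\zeta(\theta+\zeta)^{31}.$$
If $\theta\ge\ell^{1/4}$, the last term is $O(\psi^2\ell^{1/2}Y^2)$, and so is at most $\psi^2cY^2$. If $\theta<\ell^{1/4}$, it is $O(\psi^2\ell^{49/4})$, and so is at most $\psi^2\ell^{12}$. Comparison with (3.11) completes the induction.

**Step 3: an interpolation inequality.** Add an index $\infty$, with $v_\infty=p$ and with $h_\infty$, $w_{\infty,j}$, $F_{\infty,j}$, $B^0_\infty$ and $B_\infty$ all zero. Fix $2\le n<m\le\infty$. Let $\Delta$ denote the value of a quantity at $n$ minus its value at $m$. We claim that
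$$\langle\Delta B,\Delta v\rangle+\tfrac14|\Delta h|^2\ge\|\Delta B\|^2. \tag{3.12}$$

Put $\eta=\max\{h_n,h_m\}$ and $Z=\eta^2\|\Delta v\|^2+|\Delta h|^2$. All the points $v_i$ satisfy $\|v_i-p\|\le1$. Therefore
$$\|\Delta B^0-\kappa\eta^2\Delta v\|\le7\kappa\eta|\Delta h|,$$
and it follows that
$$
\begin{aligned}
\langle\Delta B^0,\Delta v\rangle+\tfrac14|\Delta h|^2-2\|\Delta B^0\|^2
&\ge\tfrac\kappa2\eta^2\|\Delta v\|^2+(\tfrac14-25\kappa)|\Delta h|^2-o(Z)\\
&\ge\tfrac\kappa4Z .
\end{aligned}
$$
At most four indices $j$ satisfy $\psi_j(h_n)+\psi_j(h_m)>0$, and each of them has $\ell_j<2\eta$. For all other indices $\Delta F_j=0$. The vectors $\Delta F_j$ are mutually orthogonal. Thus (3.12) follows once we show, for each of these at most four indices, that
$$\langle\Delta F_j,\Delta w_j\rangle-2\|\Delta F_j\|^2\ge-o(Z). \tag{3.13}$$

Suppose first that $|\Delta h|\ge\eta/2$, which includes the case $m=\infty$. Since $\|\Delta F_j\|=O(\eta^2)$ and $\|\Delta w_j\|=O(\eta^{15/8})$, the left side of (3.13) is $O(\eta^{31/8})=o(Z)$.

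Suppose now that $|\Delta h|<\eta/2$. By (2.4), (3.7) and (3.9),
$$\|\Delta x\|\ge\|x_m\|^2-\|x_n\|^2\ge h_n^4\ge\eta^4/16 .$$
From $v_i=x_i+(h_i^2/r_i)p$ we get
$$\|\Delta x\|\le\|\Delta v\|+4\eta|\Delta h|+4\eta^2\|\Delta x\|.$$
These inequalities give $\eta^{10}=O(Z)$, and hence $\ell_j^6=o(\sqrt Z)$.

Write $\psi,w$ for $\psi_{n,j},w_{n,j}$ and $\psi',w'$ for $\psi_{m,j},w_{m,j}$, and omit the index $j$ from $c_j$ and $\omega_j$. The Lipschitz bound for $\psi_j$ and (3.8) imply
$$|\psi-\psi'|\,(\omega+\|w\|+\|w'\|)=O(\ell_j^{7/8}|\Delta h|)=o(\sqrt Z).$$
Put
$$X=\sqrt c\,\|\psi w-\psi'w'\|,\qquad N=\tfrac1{20}\sqrt c\,\min\{\psi\|w\|,\psi\omega\}.$$
Then $N\le\nu_{n,j}\le N+o(\sqrt Z)$ and $\nu_{m,j}\le N+X/20+o(\sqrt Z)$. Also,
$$c\|\psi^2w-\psi'^2w'\|\le\sqrt c\,X+o(\sqrt Z).$$
As $c=o(1)$, we obtain $\|\Delta F_j\|\le2N+X/10+o(\sqrt Z)$, and so
$$2\|\Delta F_j\|^2\le24N^2+\tfrac1{10}X^2+o(Z). \tag{3.14}$$

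By (3.6) and (3.10), there is $\pi\in[0,1]$ such that
$$w'=\pi\rho_{n,j}w+\pi\mu_n\nu_{n,j}e_{n,j}+w'',\qquad w''\in\operatorname{span}\{e_{i,j}:n<i<m\}.$$
Consequently,
$$
\begin{aligned}
\langle\Delta F_j,\Delta w_j\rangle&=X^2-c(\psi-\psi')^2\langle w,w'\rangle+\pi\mu_n\nu_{n,j}^2\\
&\ge X^2+\pi\mu_nN^2-o(Z).
\end{aligned}\tag{3.15}
$$
If $\pi\ge1/2$, then $\pi\mu_n\ge24$, and (3.13) follows from (3.14) and (3.15). If $\pi<1/2$, we project $\psi w-\psi'w'$ onto the span of $\{e_{i,j}:i<n\}$ and find
$$X\ge\sqrt c\,(\psi-\psi'/2)\|w\|\ge10N-o(\sqrt Z).$$
Then $24N^2\le X^2/2+o(Z)$, and (3.13) follows again. This proves (3.12).

**Step 4: the mappings.** For $2\le n\le\infty$ put
$$T_2(v_n,h_n)=\big(v_n-\tfrac32B_n,\,-\tfrac12h_n\big).$$
By (3.12),
$$\|\Delta v-\tfrac32\Delta B\|^2+\tfrac14|\Delta h|^2\le\|\Delta v\|^2+|\Delta h|^2.$$
So $T_2$ is well defined and nonexpansive on these points, and it fixes $p$. Extend it to $H$ by Kirszbraun's theorem.

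Let $T_1$ be the identity on $\Pi=\{(v,h):\langle v,p\rangle\ge0,\ h\le0\}$. At the point $t_1=(\sigma_1^2p,\sigma_1)$ put
$$T_1t_1=\Big(\frac{\sigma_1}2p,\ -\frac{1-\alpha}\alpha\sigma_1\Big).$$
We have $\|T_1t_1\|\le\|t_1\|$ and $\langle T_1t_1-t_1,y\rangle\ge0$ for $y\in\Pi$. Thus $T_1$ is nonexpansive on $\Pi\cup\{t_1\}$, and we extend it to $H$ as well. Take $T_i=I$ for $i\ge3$ and $\alpha_i=\alpha$ for all $i$. Then $p\in\Omega$, and the description of the zeros of $A$ shows that $\operatorname{dist}(0,\Omega)=1$.

It remains to check that (1.1) produces our trajectory. First, $W_1t_1=2\xi_2p$, so the second iterate is $\xi_2p$. For $n\ge2$,
$$U_{n,2}t_n=\big(v_n-\tfrac32\alpha B_n,\ (1-\tfrac32\alpha)h_n\big).$$
This point lies in $\Pi$, because $\langle B_n,p\rangle\le0$ and $3\alpha/2>1$. Since $3\alpha^2/2=1$, it follows that
$$W_nt_n=\alpha U_{n,2}t_n+(1-\alpha)t_n=(v_n-B_n,0)=z_n.$$
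Finally, $a_n>0$ by (3.10), so the point defined by (2.3) is $P_{C_n\cap Q_n}0$. The theorem now follows from (3.7). □

For monotone step sizes there are counterexamples in dimension four. They also cover the endpoint $1/k$.

**Theorem 3.3.** *Let $\{\lambda_n\}\subset(0,1/k)$ be monotone, and suppose that*
$$\text{(a)}\quad\sum\lambda_n^4<\infty\qquad\text{or}\qquad\text{(b)}\quad\sum\lambda_n^2(1-k\lambda_n)^2<\infty .$$
*Then there are admissible data with $C=H=\mathbb R^4$ for which $\{x_n\}$ does not converge to $P_\Omega x$. In case (b), $A$ can be taken inverse-strongly-monotone.*

*Proof.* Write points of $H$ as $(\xi,h,u)\in\mathbb R\times\mathbb R\times\mathbb C$. In the two cases put, respectively,
$$
\begin{aligned}
&\text{(a)}\quad A(\xi,h,u)=k(-h,\xi-1,0),&&\gamma_n=k^2\lambda_n^2;\\
&\text{(b)}\quad A(\xi,h,u)=k(\xi-1,0,0),&&\gamma_n=k\lambda_n(1-k\lambda_n).
\end{aligned}
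$$
Then $\sum\gamma_n^2<\infty$, and $\{\gamma_n\}$ is eventually nonincreasing. Choose $\beta\in(\gamma_1,1)$ and define the nonexpansive mappings
$$
\begin{aligned}
T_1(\xi,h,u)&=\big(\max\{\xi,\beta\},\,-h,\,\tfrac12(\mathrm iu+\max\{\beta-\xi,0\})\big),\\
T_2(\xi,h,u)&=(\beta+|\xi-\beta|,\,h,\,u).
\end{aligned}
$$
Let the other $T_j$ be the identity, let all $\alpha_j$ equal $1/2$, and let $x=0$. Then $\Omega=\{p\}$ with $p=(1,0,0)$.

The middle coordinate of every $z_n$ is zero. Hence the same is true of $x_n$, and we omit this coordinate. Write $x_n=(\xi_n,u_n)$, $\tau_n=\gamma_n(1-\xi_n)$ and $c=\frac12-\frac{\mathrm i}4$. Direct computation gives $u_2=(\beta-\gamma_1)/8\neq0$. For $n\ge2$ the last coordinate of $g_n=x_n-z_n$ is $cu_n$, and
$$g_n=(-\tau_n,cu_n)\qquad\text{if }\xi_n\ge\beta .$$
By (2.2), $|u_{n+1}|=|a_n-\mu_nc||u_n|\ge\mu_n|u_n|/4$. So $u_n\ne0$ for all $n\ge2$.

Suppose that $x_n\to p$, and consider only large $n$. The numbers $D_n=1-\|x_n\|^2$ decrease to zero. Since $p\in Q_n$,
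$$0<|u_n|^2\le D_n,\qquad1-\xi_n\le D_n\le2(1-\xi_n).$$
Hence $0<\tau_{n+1}\le2\tau_n$, and $R_n=|u_n|/\tau_n$ satisfies
$$R_{n+1}\ge\mu_nR_n/8\ge R_n/16.$$
If $a_n>0$, then $\|g_n^\perp\|\le\|g_n+(\tau_n/\xi_n)x_n\|\le|u_n|$, so $\mu_n\ge1/(2R_n^2)$ by (2.3). If $a_n=0$, then $\mu_n=\xi_{n+1}/\tau_n\ge16$. In either case, $R_n\le1/6$ implies $R_{n+1}\ge2R_n$. Therefore $\liminf R_n>0$.

The equality $a_n=0$ would give $|u_{n+1}|/\xi_{n+1}=|c|R_n$, which is now impossible for large $n$. Thus (2.3) and (2.4) apply. Since $\tau_n=O(|u_n|)$ and $x_n\to p$, we have
$$g_n^\perp=(0,cu_n)+o(|u_n|),\qquad\mu_n=\frac12\Big(1+\frac{\tau_n^2}{|cu_n|^2}\Big)+o(1)$$
as $n\to\infty$. In particular, $\{\mu_n\}$ is bounded. Using $\operatorname{Re}c=1/2$ and $|c|^2=5/16$, we obtain
$$|u_n|^2-|u_{n+1}|^2-2(D_n-D_{n+1})=\Big(\mu_n-\frac{15}{16}\mu_n^2+o(1)\Big)|u_n|^2 .$$
If $\tau_n\le|cu_n|$, then $1/2\le\mu_n\le1+o(1)$, and the right side is positive. Otherwise it is at least $-K\tau_n^2$, with $K$ independent of $n$. Summing over $n\ge m$ gives
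$$2D_m\le|u_m|^2+K\sum_{n\ge m}\tau_n^2\le D_m+KD_m^2\sum_{n\ge m}\gamma_n^2 .$$
Since $0<D_m\le1$, this is false for large $m$. □

Combining the three theorems gives the criterion announced in the introduction.

**Theorem 3.4.** *Let $\{\lambda_n\}\subset(0,1/k)$.*

1. *If $\sup\lambda_n<1/k$, then (1.1) converges strongly to $P_\Omega x$ for all admissible data if and only if $\sum\lambda_n^4=\infty$.*
2. *If $\{\lambda_n\}$ is monotone, then (1.1) converges strongly to $P_\Omega x$ for all admissible data if and only if (1.2) holds.*

*Proof.* The first assertion follows from Theorems 3.1 and 3.2. For the second, only the case $\lambda_n\uparrow1/k$ remains. In that case the failure of (1.2) is condition (b) of Theorem 3.3. □

For example, let $s>0$ and $0<b<1/k$. The steps $\lambda_n=bn^{-s}$ guarantee convergence exactly when $s\le1/4$. The steps $\lambda_n=(1-(n+1)^{-s})/k$ do so exactly when $s\le1/2$.

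## 4 Applications

The linear part of the mapping $A$ in Theorem 3.2 is skew. For inverse-strongly-monotone mappings, the exponent $4$ can be lowered to $2$.

**Theorem 4.1.** *Let $\{\lambda_n\}\subset(0,1/k)$. If $\sum\lambda_n^2(1-k\lambda_n)^2=\infty$, then the sequences in (1.1) converge strongly to $P_\Omega x$ for all admissible data with $A$ inverse-strongly-monotone. For monotone $\{\lambda_n\}$ the converse also holds.*

*Proof.* Put $p=P_\Omega x$. By (3.3), there is a subsequence along which $L_n/(\lambda_n(1-k\lambda_n))\to0$ and $x_n\rightharpoonup\bar u$. Along it, $x_n-y_n\to0$ and $\langle Ay_n,y_n-p\rangle\to0$. Since $\langle Ap,y_n-p\rangle\ge0$, inverse strong monotonicity gives $Ay_n\to Ap$. For $v\in C$ we then have
$$\langle Av,v-y_n\rangle\ge\langle Ay_n,v-p\rangle-\langle Ay_n,y_n-p\rangle\to\langle Ap,v-p\rangle\ge0 .$$
So $\bar u\in VI(C,A)$, and we conclude as in Theorem 3.1. The converse is Theorem 3.3(b). □

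Next we consider a countable system of variational inequalities with a common solution.

**Theorem 4.2.** *Let $A_0:C\to H$ be monotone and $k$-Lipschitz. For $i\ge1$, let $A_i:C\to H$ be inverse-strongly-monotone with constant $\gamma_i>0$, and assume that $\Gamma=\bigcap_{i\ge0}VI(C,A_i)\neq\emptyset$. In (1.1), take $x\in C$, $A=A_0$, $0<\alpha_i\le d<1$ and $T_i=P_C(I-\beta_iA_i)$ with $0<\beta_i\le2\gamma_i$. If $\{\lambda_n\}\subset(0,1/k)$ satisfies (1.2), then $\{x_n\}$, $\{y_n\}$ and $\{z_n\}$ converge strongly to $P_\Gamma x$.*

*Proof.* For $u,v\in C$,
$$\|T_iu-T_iv\|^2\le\|u-v\|^2-\beta_i(2\gamma_i-\beta_i)\|A_iu-A_iv\|^2.$$
So $T_i$ is nonexpansive. By (2.1), $F(T_i)=VI(C,A_i)$. Thus $\Omega=\Gamma$, and Theorem 3.1 applies. □

A mapping $S:C\to C$ is *pseudocontractive* if $I-S$ is monotone. Our last result sharpens [10, Theorem 4.3].

**Theorem 4.3.** *Let $m>0$ and $0<\lambda_n\le b<1/(m+1)$. Let $S:C\to C$ be pseudocontractive and $m$-Lipschitz, and let $T_i:C\to C$ be nonexpansive, with $\Gamma=F(S)\cap\bigcap_iF(T_i)\neq\emptyset$. In (1.1), take $x\in C$, $A=I-S$ and $0<\alpha_i\le d<1$. If $\sum\lambda_n^4=\infty$, then $\{x_n\}$, $\{y_n\}$ and $\{z_n\}$ converge strongly to $P_\Gamma x$. If $m>1$ and $\sum\lambda_n^4<\infty$, this conclusion fails for some such data.*

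*Proof.* The mapping $A$ is monotone and $(m+1)$-Lipschitz. Clearly $F(S)\subset VI(C,A)$. Testing the variational inequality for $u$ at the point $Su$ gives the reverse inclusion. So the first assertion follows from Theorem 3.1.

For the second, apply Theorem 3.2 with $k=m-1$ and put $S=I-A$. This is an $m$-Lipschitz pseudocontractive self-mapping of $H$ with $F(S)=VI(H,A)$, and the iterates stay at distance at least $1/2$ from $\Gamma$. □
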